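# Generic Universality of Finite-Horizon Integral Reinforcement Learning for Nonlinear Systems With Actuator Constraints and Misidentified Input Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral reinforcement learning (IRL) evaluates policies on the plant itself, so an identifier has to supply only the control coupling dynamics $g$. One expects an accurate estimate $\hat g$ to give a nearly optimal controller. This paper studies the underlying policy iteration, with exact policy evaluation, for smooth deterministic plants with $n$ states and $m$ saturating inputs. Suppose that the horizon is finite, that trajectories do not blow up, and that the columns of $g$ and $\hat g$ are together linearly independent. The last condition requires $n\ge 2m$ but allows an arbitrarily small error. Then, for a Baire-generic smooth initial policy, *every* measurable feedback within the actuator limits is the almost everywhere limit of a subsequence of the learned policies. If $m\ge2$, the costs from almost every initial state accumulate at every value between the best and the worst possible. The same holds for a fixed nondegenerate initial policy and a generic time-varying estimate. For infinite-horizon set point tracking with one input, $n\ge2$ and $g\neq0$ at the set point, a generic estimate leaves no neighbourhood on which all iterates are stabilizing. Finally, for undiscounted finite-horizon problems with bounded Lipschitz data, a modified critic update is shown to converge with a loss quadratic in the identification error.

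## 1. INTRODUCTION

Optimal feedback for a nonlinear plant is characterized by the Hamilton-Jacobi-Bellman (HJB) equation, which can rarely be solved directly. Adaptive dynamic programming replaces it by policy iteration: the cost of the current policy is evaluated, and the next policy is formed from its gradient. The method was developed by Kleinman (1968) for linear plants and by Saridis and Lee (1979), among others, for nonlinear ones. Abu-Khalaf and Lewis (2005) adapted it to saturating actuators. With an exact model, the cost never increases from one step to the next.

IRL (Vrabie & Lewis, 2009) evaluates policies from measured trajectories and thereby dispenses with the drift dynamics. Modares and Lewis (2014) extended it to constrained tracking. A second line of work identifies both the drift and the control coupling dynamics (Modares et al., 2013; Lv et al., 2016). Mishra and Ghosh (2020) combined the two, passing only the identified $\hat g$ to IRL so that identification errors enter through a single channel. The resulting iteration evaluates on the true plant and improves on a model. The classical monotonicity argument does not apply to it.

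Several robustness results suggest that this should do little harm. Pang et al. (2022) proved local input-to-state stability of policy iteration for linear quadratic problems. Kerimkulov et al. (2020) proved stability for nondegenerate diffusions. Cao and Pan (2024) bounded the error of nonlinear IRL under Newton-Kantorovich hypotheses on a fixed Banach space. On the other hand, deterministic policy iteration can lose one derivative per step. For this reason Tang et al. (2023) add viscosity, and Ehring et al. (2025) work with infinitely differentiable data. None of these papers describes the long-run behaviour of the identifier-aided iteration.

This paper shows that its set of limit points is generically as large as it could be. The main results are as follows.

1. On a finite horizon, if $\operatorname{rank}[g\ \hat g]=2m$, a generic run has every measurable constrained feedback as a limit point. For $m\ge2$, the same holds for the input signals and costs from almost every initial state (Theorem 4.1). The result covers all smooth plants without blow-up, linear ones included.
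2. On an infinite horizon, with $m=1$, $n\ge2$ and $g(0)\ne0$, a generic estimate leaves no ball on which all iterates are stabilizing (Theorem 5.1). On the spring damper system of Mishra and Ghosh (2020), an arbitrarily small error can make the cost arbitrarily large on a fixed region (Theorem 7.1).
3. For undiscounted finite-horizon problems with bounded Lipschitz data, a critic update that reuses recorded trajectories has loss $O(\varepsilon^2)$, where $\varepsilon$ bounds $\hat g-g$ uniformly (Theorem 6.1).

The first result is in the spirit of the universal functions of Marcinkiewicz (1935) and MacLane (1952). Its proof uses geometric optics (Lax, 1957; Hunter & Keller, 1983), averaging, and the device of prescribing a gradient outside a small set (Alberti, 1991). The new ingredient is a family of waves that is almost stationary under every policy, yet visible to $\hat g$.

Section 2 formulates the problems, and Section 3 shows how small perturbations are amplified. Sections 4 and 5 prove the two genericity theorems. Section 6 presents the modified update law, Section 7 treats the spring damper system, and Section 8 concludes.

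## 2. Optimal tracking control problem and identifier-aided IRL

### 2.1. Preliminaries

The plant is $\dot x=f+gu$, with $x\in\mathbb R^n$ and $u\in\mathcal U=[-u_m,u_m]^m$. Smooth means $C^\infty$. The discount factor is $\gamma\ge0$, and the utility is $\ell=Q+U(u)$, where
$$U(u)=2u_m\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(s/u_m)\,ds,\qquad R=\operatorname{diag}(R_i)>0 .$$
The function $U$ is continuous on $\mathcal U$, and $a\cdot u+U(u)$ is minimized at
$$\kappa(a)=-u_m\tanh\big(R^{-1}a/(2u_m)\big).$$
The map $\kappa$ is a Lipschitz diffeomorphism from $\mathbb R^m$ onto the interior of $\mathcal U$, and $\nabla U(\kappa(a))=-a$.

**Problem T** is trajectory tracking up to a final time $T$, for instance with $Q=|x-x_d(t)|^2$.

**Assumption 1.** In Problem T, $f,g,\hat g$ and $Q\ge0$ are smooth functions of $(t,x)\in\mathbb R\times\mathbb R^n$. Trajectories with inputs in $\mathcal U$ that start in a compact set stay in a compact set over any bounded forward time interval.

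**Assumption 2.** In Problem T, $\operatorname{rank}[g\ \hat g]=2m$ everywhere.

For example, a fully actuated mechanical system has $g=[0;\,g_2]$ with $g_2$ invertible. The estimate $\hat g=[\varepsilon I;\,g_2]$ satisfies Assumption 2 for every $\varepsilon\neq0$.

**Problem S** is set point tracking on an infinite horizon, with the set point at the origin.

**Assumption 3.** In Problem S, $m=1$ and $n\ge2$. The functions $f,g,\hat g$ are smooth in $x$ and independent of time, with $f(0)=0$ and $g(0)\ne0$. The penalty $Q$ is a positive definite quadratic form, and the initial policy vanishes at $0$.

Both problems are written as $\dot z=F(z)+G(z)u$. In Problem T, $z=(t,x)$, $F=[1;f]$, $G=[0;g]$ and $\hat G=[0;\hat g]$, and the *terminal set* is $\{t=T\}$. In Problem S, $(z,F,G,\hat G)=(x,f,g,\hat g)$, and the terminal set is $\{0\}$.

### 2.2. IRL with identified control coupling dynamics

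Policies are written as $u_k=\kappa(a_k)$, with closed-loop field $F_k=F+Gu_k$ and flow $\Phi^k$. Starting from a smooth, globally defined policy, IRL alternates the steps
$$V_k(z)=\int_0^\tau e^{-\gamma s}\ell\,ds+e^{-\gamma\tau}V_k(\Phi^k_\tau z),\qquad a_{k+1}=\hat G^T\nabla V_k. \tag{1}$$
The integral is taken along the true closed-loop trajectory, stopped at the terminal set, where $V_k=0$. Evaluation is exact, so $V_k$ is the cost of $u_k$, whatever the reinforcement interval $\tau$.

Let $\Omega_k$ be the domain of $V_k$ and $u_{k+1}$. In Problem T, $\Omega_k=\{t\le T\}$. In Problem S, $\Omega_k$ is empty unless $DF_k(0)$ is Hurwitz. In that case it consists of the states whose trajectories stay in the domain of $u_k$ and converge to $0$. By Lemma A.1, $V_k$ is smooth, and
$$X_kV_k=-Q-U(u_k),\qquad X_k\triangleq F_k\cdot\nabla-\gamma . \tag{2}$$

Two cases are treated together.

**Case (a).** The estimate $\hat g$ is fixed, and the *datum* is $a_0$.

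**Case (b).** The initial policy is fixed, and the *datum* is $\hat g$. Here the initial policy receives the index $-1$, so that $a_0=\hat G^T\nabla V_{-1}$.

Data carry the topology of locally uniform convergence of all derivatives. Assumption 2 defines a $G_\delta$ set of estimates, so every space of data is a Baire space. A property is *generic* if it holds on a countable intersection of open dense sets.

A *seed* is a smooth $\mathbb R^m$-valued function $\zeta$ with compact support in the domain of $a_0$, away from the terminal set. In Case (a) it changes $a_0$ to $a_0+\zeta$; put $b=0$ and $c_0=1$. In Case (b) it changes $\hat G$ to $\hat G+b\zeta^T$, where $b$ is the $x$-gradient of $V_{-1}$, with zero time component; put $c_0=|b|^2$. In both cases $a_0$ changes by $c_0\zeta$.

Every neighbourhood of a datum has a finite *order* $r$: seeds with a fixed compact support and small enough $C^r$ norm keep the datum inside it.

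## 3. Amplification of small perturbations

### 3.1. Error dynamics

Define
$$\sigma_k=G^T\nabla V_k-a_k,\qquad s_k=-D\kappa(a_k)\,\sigma_k .$$
Both vanish exactly where $u_k$ is already greedy for its own cost on the true plant.

Primes denote the run perturbed by a seed. Put $\alpha_k=a_k'-a_k$, $w_k=u_k'-u_k$ and $v_k=V_k'-V_k$. Subtracting the two versions of (1) and (2) gives
$$(F_k'\cdot\nabla-\gamma)v_k=r_k\triangleq U(u_k)-U(u_k+w_k)-w_k\cdot G^T\nabla V_k, \tag{3}$$
$$\alpha_0=c_0\zeta,\qquad \alpha_{k+1}=\hat G^T\nabla v_k+\big(b\cdot\nabla V_k+b\cdot\nabla v_k\big)\zeta . \tag{4}$$
Both $w_k$ and $r_k$ are smooth functions of $(z,\alpha_k)$, and $r_k=s_k\cdot\alpha_k+O(|\alpha_k|^2)$.

All these perturbations vanish near the terminal set. On such functions $X_k$ has the inverse
$$X_k^{-1}r(z)=-\int e^{-\gamma s}r(\Phi^k_sz)\,ds ,$$
where the integration time is bounded for $z$ in a compact subset of $\Omega_k$.

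**Definition 3.1.** Let $\mathcal A(z)=\{\xi:\xi\cdot F(z)=0,\ G(z)^T\xi=0\}$. A point $z$ outside the terminal set is *regular* if $c_0(z)\ne0$ and $\hat G(z)^T$ maps $\mathcal A(z)$ onto $\mathbb R^m$.

In Problem T, Assumption 2 gives this surjectivity everywhere, because the time component of $\xi$ can be chosen to make $\xi\cdot F=0$.

The mechanism is as follows. One step multiplies a short wave with covector $\xi$ by $(s_k\cdot\hat G^T\xi)/(\xi\cdot F_k)$. For $\xi$ near $\mathcal A(z)$, the denominator is small for all policies at once. If $\hat g=g$, the numerator is small too. At a regular point it need not be.

**Lemma 3.1.** *Let $z_0\in\Omega_k$ be regular, with $\sigma_i(z_0)\ne0$ for $0\le i<k$ and $\sigma_k(z_0)=0$. Then the derivative of $\sigma_k(z_0)$ with respect to the seed is onto $\mathbb R^m$.*

*Proof.* With $c_{i+1}=b\cdot\nabla V_i$, the linearized equations are
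$$X_iv_i=s_i\cdot\alpha_i,\qquad \alpha_{i+1}=\hat G^T\nabla v_i+c_{i+1}\zeta .$$
The derivative of $\sigma_k$ is $G^T\nabla v_k-\alpha_k$.

Take $\xi$ with $\xi\cdot F_i(z_0)\neq0$ for $i\le k$. Let $\zeta=\chi\,y\,e^{\mathrm i\xi\cdot(z-z_0)/h}$, where $y\in\mathbb R^m$ and $\chi$ is a fixed cutoff with small support and $\chi(z_0)=1$. On amplitudes, $X_i$ acts as $\mathrm i\,\xi\cdot F_i/h+X_i$. The equations can therefore be solved in powers of $h$, with amplitudes supported in $\operatorname{supp}\chi$. A remainder of order $h^M$ loses only one power of $h$ per derivative, so it is negligible for large $M$. Hence, as $h\to0$, $\alpha_i(z_0)\to d_i$, where
$$d_0=c_0y,\qquad d_{i+1}=\frac{s_i\cdot d_i}{\xi\cdot F_i}\,\hat G^T\xi+c_{i+1}y .$$
Also $\nabla v_k(z_0)\to0$, since $s_k(z_0)=0$. The range of the derivative is a subspace of $\mathbb R^m$, hence closed. Taking real parts shows that it contains $d_k$. This settles $k=0$.

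For $k\ge1$, take $y=s_0(z_0)$ and $\xi=\xi_0+\epsilon\xi_1$. Here $\xi_0\in\mathcal A(z_0)$, and $\xi_1\cdot F_i(z_0)\ne0$ for all $i\le k$, which is possible because $F_i(z_0)\neq0$. Put $\eta=\hat G^T\xi_0$. If $s_i\cdot\eta\ne0$ for $1\le i<k$, then $\epsilon^kd_k$ tends to a nonzero multiple of $\eta$ as $\epsilon\to0$. By regularity, such vectors $\eta$ span $\mathbb R^m$. ∎

### 3.2. Policy evaluation under a rapidly oscillating policy

Fix $N\ge1$ and a compact set $K_0\subset\Omega_{N-1}$, away from the terminal set, on which $c_0,\sigma_0,\dots,\sigma_{N-1}$ do not vanish. Constants $C$ are independent of the small parameter $\delta$.

For each $\delta$, suppose that finitely many disjoint open *cells* in $K_0$ are given. Each carries a base point $z_c$ and a constant covector $\xi$ such that, on the cell,
$$|\xi|\le C,\qquad |G^T\xi|\le C\delta,\qquad \delta/C\le|\xi\cdot F_k|\le C\delta,\qquad |s_k\cdot\hat G^T\xi|\ge1/C \tag{5}$$
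for $0\le k<N$. Let $\chi$ be a smooth cutoff supported in the union of the cells, with $|\partial^\beta\chi|\le C_\beta\delta^{-|\beta|}$. On each cell put
$$\theta(z)=\xi\cdot(z-z_c)/\delta^3,\qquad \mu_k=\xi\cdot F_k/\delta,\qquad \nu=G^T\xi/\delta .$$
By (5), the derivatives of order $|\beta|$ of $\mu_k$, $1/\mu_k$ and $\nu$ are $O(\delta^{-|\beta|})$.

All estimates below are meant on each compact subset of the unperturbed domain, for sufficiently small $\delta$. They include the assertion that the perturbed quantities are defined there. All perturbations vanish on a neighbourhood of the terminal set that is independent of $\delta$.

**Definition 3.2.** A *profile* is a smooth function $A(z,\theta)$ that is $2\pi$-periodic in $\theta$ and independent of $\theta$ for $z\notin\operatorname{supp}\chi$. Its realization is $A^\sharp(z)=A(z,\theta(z))$. Its mean in $\theta$ is $\langle A\rangle$, and $A^\circ=A-\langle A\rangle$. The zero-mean primitive is denoted by $\partial_\theta^{-1}$. Further:

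- $A\in\mathcal S^j$ means $|\partial_z^\beta\partial_\theta^lA|\le C_{\beta l}\,\delta^{j-|\beta|}$ for all $\beta,l$.
- $A\in\mathcal S_0^j$ means $A\in\mathcal S^j$ and $\langle A\rangle\in\mathcal S^{j+1}$.
- For a function of $z$, $e=O_*(\delta^M)$ means $|\partial^\beta e|\le C_\beta\,\delta^{M-3|\beta|}$ for all $\beta$.

Orders add under multiplication, and $A\in\mathcal S^j$ implies $A^\sharp=O_*(\delta^j)$. Coefficients defined only on the cells will multiply only functions supported in $\operatorname{supp}\chi$.

**Lemma 3.2.** *Let $k<N$, $j\ge1$ and $M\ge3$. Suppose that*
$$w=W^\sharp+O_*(\delta^M),\quad W\in\mathcal S_0^1,\qquad r=H^\sharp+O_*(\delta^M),\quad H\in\mathcal S^j_0 .$$
*Then the solution of $((F_k+Gw)\cdot\nabla-\gamma)v=r$ that vanishes near the terminal set is $v=Y^\sharp+O_*(\delta^M)$, where*
$$Y=\delta^2\mu_k^{-1}\partial_\theta^{-1}H^\circ+Y_1+Y_2 . \tag{6}$$
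*Here $Y_1\in\mathcal S^{j+1}$ is independent of $\theta$, and $Y_2\in\mathcal S^{j+3}$.*

*Proof.* The index $k$ is dropped from $X_k$ and $\mu_k$.

*Approximate solution.* With $W^\sharp$ in place of $w$, the operator acts on profiles as
$$\mathcal L=X+(GW)\cdot\nabla+\delta^{-2}(\mu+\nu\cdot W)\partial_\theta ,$$
where $X$ and $\nabla$ act at fixed $\theta$. Define $\mathcal MH=X^{-1}\langle H\rangle+\delta^2\mu^{-1}\partial_\theta^{-1}H^\circ$. Then $\mathcal L\mathcal M=1+\mathcal E$, with
$$\mathcal EH=(GW)\cdot\nabla X^{-1}\langle H\rangle+\big(X+(GW)\cdot\nabla\big)\big(\delta^2\mu^{-1}\partial_\theta^{-1}H^\circ\big)+\mu^{-1}(\nu\cdot W)H^\circ .$$
The operator $X^{-1}$ integrates along a fixed smooth flow for a bounded time, so it preserves the order of $\theta$-independent profiles.

Let $H\in\mathcal S^i$. The last two terms of $\mathcal EH$ lie in $\mathcal S^{i+1}$. The first lies in $\mathcal S_0^i$, because $\langle W\rangle\in\mathcal S^2$. It lies in $\mathcal S^{i+1}$ if $H\in\mathcal S_0^i$. Thus
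$$\mathcal E\mathcal S^i\subset\mathcal S_0^i,\qquad \mathcal E\mathcal S_0^i\subset\mathcal S^{i+1}.$$
Put $Y=\mathcal M\sum_{i=0}^{2M-1}(-\mathcal E)^iH$. Then $\mathcal LY-H\in\mathcal S^{j+M}$ and $Y\in\mathcal MH+\mathcal M\mathcal S^{j+1}$, which gives (6).

By (6), $\nabla Y^\sharp=O_*(1)$. Hence $v-Y^\sharp$ solves the transport equation with a right side $O_*(\delta^M)$.

*Bounds on the flow.* Let $\Phi$ be the flow of $F_k+Gw$. Since $w=O(\delta)$, it is $O(\delta)$-close to $\Phi^k$ on bounded time intervals. Trajectories from a compact set therefore reach, in bounded time, a forward invariant neighbourhood of the terminal set on which all perturbations vanish. It remains to show that, on bounded time intervals,
$$|\partial^\beta\Phi_s|\le C_\beta\,\delta^{3-3|\beta|},\qquad|\beta|\ge1 . \tag{7}$$
Indeed, by the chain rule, (7) implies that integration along $\Phi$ preserves $O_*(\delta^M)$.

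The Lipschitz constant of $w$ can be of order $\delta^{-2}$, so the oscillation is first averaged out. Let $\mathcal L_0=\mathcal L+\gamma$ and $p_1=-\delta^2\mu^{-1}\partial_\theta^{-1}(GW^\circ)\in\mathcal S^3$. Then $\mathcal L_0(z+p_1)=F_k+q$ with $q\in\mathcal S^2$. With $p_2=-\delta^2\mu^{-1}\partial_\theta^{-1}q^\circ\in\mathcal S^4$,
$$\mathcal L_0(z+p_1+p_2)\in F_k+\langle q\rangle+\mathcal S^3 .$$
Put $I=(z+p_1+p_2)^\sharp$ and $J=DI\,(F_k+Gw)$. The derivatives of order $|\beta|\ge1$ of both $I$ and $J$ are then $O(\delta^{3-3|\beta|})$. Moreover,
$$DI=\mathrm{Id}-\delta^{-1}\mu^{-1}(GW^\circ)^\sharp\,\xi^T+O(\delta).$$
The rank-one term is bounded, and its trace has modulus $|\mu^{-1}\nu\cdot W^\circ|=O(\delta)$. Hence $\det DI=1+O(\delta)$, and $(DI)^{-1}$ is bounded.

Now apply $\partial^\beta$ to the identity
$$I(\Phi_sz)=I(z)+\int_0^sJ(\Phi_{s'}z)\,ds' .$$
The terms containing $\partial^\beta\Phi$ have the coefficients $DI$ and $DJ$. By induction on $|\beta|$, each remaining term with $l$ derivatives on $I$ or $J$ is $O(\delta^{3-3l}\delta^{3l-3|\beta|})$. Multiplying by $(DI)^{-1}$ and applying Gronwall's inequality gives (7). ∎

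### 3.3. Steering of a later policy

**Theorem 3.3.** *In the setting of Section 3.2, let $P$ be a smooth $2\pi$-periodic function with zero mean. There are seeds $\zeta=O_*(\delta^N)$, supported in $K_0$, for which*
$$a_k'=a_k+O(\delta)\quad(k<N),\qquad a_N'=a_N+\chi P(\theta)\,\hat G^T\xi+O(\delta). \tag{8}$$
*In particular, $\zeta\to0$ in $C^r$ if $N>3r$.*

*Proof.* On each cell put $\eta=\hat G^T\xi$ and
$$d_0=\frac{\mu_0s_0}{|s_0|^2}\prod_{k=1}^{N-1}\frac{\mu_k}{s_k\cdot\eta},\qquad d_{k+1}=\frac{s_k\cdot d_k}{\mu_k}\,\eta .$$
Then $d_N=\eta$, and $\chi d_k\in\mathcal S^0$ by (5). Take $\zeta=\delta^N\chi P(\theta)d_0/c_0$. With $j=N-k$, the claim is
$$\alpha_k=A_k^\sharp+O_*(\delta^{3j+3}),\qquad A_k\in\delta^j\chi Pd_k+\mathcal S^{j+1}. \tag{9}$$
This holds for $k=0$. Assume it for some $k<N$.

Since $P$ has zero mean, $A_k\in\mathcal S_0^j$. By Taylor's formula, up to errors $O_*(\delta^{3j+3})$, the functions $w_k$ and $r_k$ are realizations of profiles
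$$W\in D\kappa(a_k)A_k+\mathcal S^{2j},\qquad H\in s_k\cdot A_k+\mathcal S^{2j}.$$
Both lie in $\mathcal S_0^j$, because $2j\ge j+1$. So Lemma 3.2 applies to (3).

The gradient acts on profiles as $\nabla+\delta^{-3}\xi\,\partial_\theta$. By (6), up to an error $O_*(\delta^{3j})$, $\nabla v_k$ has a profile in
$$\delta^{j-1}\chi P\,\frac{s_k\cdot d_k}{\mu_k}\,\xi+\mathcal S^j .$$
The last term of (4) has a profile in $\mathcal S^N\subset\mathcal S^j$. This proves (9) for $k+1$, and (8) follows. ∎

## 4. Universality of the learned policies

### 4.1. Main theorem and its proof

A set in $(t,x)$-space is called *thin* if it is covered by countably many submanifolds of codimension at least $m$. Let $u_k[x]$ denote the input signal on $[0,T]$ produced by the feedback $u_k$ from the state $x$ at time $0$.

**Theorem 4.1.** *Consider Problem T under Assumptions 1 and 2. In Case (b), assume also that $\{t<T:\nabla_xV_{-1}=0\}$ is thin. For a generic datum, the following hold.*

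*(i) Every measurable $\bar u:[0,T]\times\mathbb R^n\to\mathcal U$ is the almost everywhere limit of a subsequence of $(u_k)$.*

*(ii) If $m\ge2$, then for almost every $x$, every measurable input $[0,T]\to\mathcal U$ is an $L^1$ limit point of $(u_k[x])$. The limit points of $(V_k(0,x))$ form the whole closed interval from the infimum to the supremum of the cost over all such inputs.*

The extra hypothesis in Case (b) holds, for example, if all critical points of $V_{-1}(t,\cdot)$ are nondegenerate for $t<T$.

*Proof.* Let $Z_N$ be the relatively closed subset of $\{t<T\}$ on which one of $c_0,\sigma_0,\dots,\sigma_{N-1}$ vanishes.

**Step 1: generically, every $Z_N$ is thin.** For integers $k\ge0$ and $j\ge1$, consider the compact set
$$K_{k,j}=\{|z|\le j,\ t\le T-1/j,\ c_0\ge1/j,\ |\sigma_i|\ge1/j\text{ for }0\le i<k\},$$
which depends on the datum. Call a datum $(k,j)$-good if $D\sigma_k$ has rank $m$ at every zero of $\sigma_k$ in $K_{k,j}$. By Lemma A.1 and compactness, a limit of data that are not good is not good. So the good data form an open set.

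To prove density, fix any datum. By Lemma 3.1 and compactness, there are finitely many seeds $\zeta_i$ such that, for the family $\sum\lambda_i\zeta_i$, the derivative $D_\lambda\sigma_k$ at $\lambda=0$ is onto at every zero in $K_{k,j}$. The same then holds at all zeros in an open neighbourhood $\mathcal N$ of $K_{k,j}$, for all small $\lambda$.

The parametric transversality theorem states that if $0$ is a regular value of a smooth family of maps, then it is a regular value of almost every member (Guillemin & Pollack, 1974). For small $\lambda$, the perturbed set $K_{k,j}$ lies in $\mathcal N$. Hence there are good data with $\lambda$ arbitrarily small.

A generic datum is thus good for all $(k,j)$. For such a datum each $Z_{k+1}\setminus Z_k$ is a submanifold of codimension $m$. The set $Z_0$ is empty in Case (a) and thin by hypothesis in Case (b).

**Step 2: a later policy can imitate any target.** Fix a datum as in Step 1, a neighbourhood of it of order $r$, and any $N>3r$. Fix also a smooth target $\bar u$ with values in the interior of $\mathcal U$, a compact $K\subset\{t<T\}\setminus Z_N$, a ball $B\subset\mathbb R^n$ and $\epsilon>0$.

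The claim is that the neighbourhood contains a datum for which the set
$$E=\{z\in K:|u_N'-\bar u|>\epsilon\}$$
has measure less than $\epsilon$, and every trajectory from $\{0\}\times B$ with input in $\mathcal U$ spends time less than $\epsilon$ in $E$.

Every $z\in K$ is regular. So there is $\xi_0(z)\in\mathcal A(z)$ such that, at $z$,
$$|\kappa(a_N+\hat G^T\xi_0)-\bar u|<\epsilon/2,\qquad s_k\cdot\hat G^T\xi_0\ne0\quad(0\le k<N).$$
The second condition excludes only finitely many hyperplanes. Both conditions are open, and $\mathcal A(z)$ varies continuously. By compactness, $\xi_0$ can be chosen bounded on $K$, with $|s_k\cdot\hat G^T\xi_0|$ bounded away from zero.

Introduce the coordinates $y_0=t$ and $y_i=t+cx_i$ for $1\le i\le n$. For small $c>0$, each $y_i$ increases at a rate in $[1/2,3/2]$ along every trajectory from $\{0\}\times B$. As cells, take the open cubes of the $\delta$-grid in these coordinates whose closures meet $K$. For each cell choose $z_c\in K$ in its closure and put
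$$\xi=\xi_0(z_c)+\Lambda\delta\,(1,0,\dots,0).$$
For a large fixed $\Lambda$,
$$\delta\le\xi\cdot(F+Gu)\le2\Lambda\delta\quad\text{on the cell, for all }u\in\mathcal U . \tag{10}$$
Thus (5) holds for small $\delta$, with $K_0$ a small compact neighbourhood of $K$.

Fix $\rho>0$. In each cell, let $\chi=1$ wherever every $y_i/\delta$ is at distance at least $\rho$ from the integers. Choose a smooth zero-mean $P$ that equals $1$ outside an interval of length $\rho$ in each period. Apply Theorem 3.3. For small $\delta$, the new datum lies in the given neighbourhood, and by (8) a point of $K$ can belong to $E$ only if $\chi\neq1$ or $P(\theta)\ne1$.

The first alternative has measure $O(\rho+\delta)$. Since every $y_i$ increases at rate at least $1/2$, it also occupies time $O(\rho+\delta)$ on each trajectory.

For the second alternative, (10) shows that the wavelength is $O(\delta^2)$, so it occupies a fraction $O(\rho+\delta)$ of each cell. A trajectory visits $O(1/\delta)$ cells, each once. In each of them $\delta^{-2}\le\dot\theta\le2\Lambda\delta^{-2}$. A visit of duration $\Delta$ therefore contributes time $O(\rho\Delta+\delta^2)$, and the total is $O(\rho+\delta)$.

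The constants in these last estimates do not depend on $\rho$. Choosing first $\rho$ and then $\delta$ small proves the claim.

**Step 3: proof of (i).** For $\bar u$ and $B$ as above, consider the data for which
$$\int_0^T\!\!\int_B|u_N-\bar u|\,dx\,dt<1/j\quad\text{for some }N\ge j .$$
This set is open by Lemma A.1. It is dense by Steps 1 and 2: the set $Z_N$ is null, so $K$ can exhaust $[0,T]\times B$ in measure, and the integrand is bounded.

Intersect these sets over all $j$, all balls of integer radius about $0$, and a countable family of smooth targets that is $L^1_{\rm loc}$-dense among the measurable ones. A diagonal argument gives a subsequence converging to any prescribed $\bar u$ in $L^1_{\rm loc}$. A further subsequence converges almost everywhere.

**Step 4: proof of (ii).** Let $m\ge2$ and let $\bar u=\bar u(t)$ be smooth, with values in the interior of $\mathcal U$ and trajectories $\bar x(t;x)$. The data for which
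$$\int_B\|u_N[x]-\bar u\|_{L^1}\,dx<1/j\quad\text{for some }N\ge j \tag{11}$$
again form an open set. To prove density, fix a datum and $N\ge j$ as in Step 2.

The map $(t,x)\mapsto(t,\bar x(t;x))$ is a local diffeomorphism. So the preimage of $Z_N$ is covered by countably many manifolds of dimension at most $n-1$, and its projection to $x$-space is null. Given $\epsilon_1>0$, choose a compact $D\subset B$ with $|B\setminus D|<\epsilon_1$ whose trajectories avoid $Z_N$. Let $K$ be a closed $\varrho$-neighbourhood of these trajectories over $[0,T-\epsilon_1]$, with $\varrho$ so small that $K\subset\{t<T\}\setminus Z_N$.

Apply Step 2 and take $x\in D$. As long as the closed-loop trajectory stays in $K$, its input differs from $\bar u$ by at most $C\epsilon$ in $L^1$. By Gronwall's inequality, it is then within $C'\epsilon$ of $\bar x(t;x)$. These constants do not depend on the feedback. If $C'\epsilon<\varrho$, the trajectory cannot leave $K$ before time $T-\epsilon_1$. The integral in (11) is therefore $O(\epsilon+\epsilon_1)$, which proves density.

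Intersect over $j$, $B$ and a countable $L^1$-dense family of signals $\bar u$. For a generic datum, each of these signals is a limit point of $(u_k[x])$ for almost every $x$. The set of limit points is closed, so it contains every input. Finally, the cost is a continuous function on the connected set $L^1([0,T];\mathcal U)$. ∎

### 4.2. Discussion on the theorem

**Remark 1.** If $\hat g=g$, then $V_{k+1}\le V_k$, so the costs have a single limit point. For $m\ge2$, an arbitrarily small error satisfying Assumption 2 generically replaces this point by the largest possible interval. By (8), the earlier policies in the construction are uniformly close to those of the unperturbed run, so they give no warning.

**Remark 2.** The actuator constraint is used in Step 4. Since $P$ has zero mean, it must have tall narrow spikes. Saturation makes their effect on the trajectory small.

**Remark 3.** For one target and one tolerance, the conclusion involves finitely many steps and holds on an open dense set. It therefore holds for some polynomial data arbitrarily close to any given datum. By continuity, it also survives critic errors that are small enough in a finite $C^r$ norm on a compact set. Nothing is asserted about a critic network of fixed size, and in particular about the weight tuning law of Mishra and Ghosh (2020). Genericity is meant in the sense of Baire, not with probability one.

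## 5. Loss of stability in set point tracking

On an infinite horizon, a policy that fails to stabilize ends the iteration on part of the state space.

**Theorem 5.1.** *Consider Problem S under Assumption 3. In Case (a), assume that $\hat g(0)$ is not a multiple of $g(0)$. Let $B$ be a ball about the origin, and take a datum with $\Omega_k\ne\emptyset$ for all $k$. Every neighbourhood of it contains a nonempty open set of data for which some $F_N$ has an equilibrium in $B\setminus\{0\}$.*

*Consequently, for a generic datum, no ball about the origin is contained in every $\Omega_k$.*

*Proof.* Shrink the neighbourhood to an open ball for the $C^r$ norm on a compact set, so that it has order $r$ at each of its points. Fix $N>3r$. By Lemma A.1, the property $\Omega_N\ne\emptyset$ survives small changes of the datum. In Case (b), add a small constant vector to $\hat g$ so that $\hat g(0)$ is not a multiple of $g(0)$.

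Since $DF_0(0)$ is invertible, the equation $F_0(x)+g(x)c=0$ defines a curve $x=e(c)$ for small $c$, with $e(0)=0$ and nonzero tangent. The input $u^e(c)=u_0(e(c))+c$ holds the plant at $e(c)$.

Fix a small $\bar c\ne0$ and put $x_0=e(\bar c)\in B\cap\Omega_N$. At $x_0$, the vector $f$ is a multiple of $g$, while $\hat g$ is not. In Case (b), $c_0(x_0)\ne0$ because $V_{-1}$ has a nondegenerate minimum at $0$. Thus $x_0$ is regular. Applying Lemma 3.1 for $k=0,\dots,N-1$ in turn, arbitrarily small seeds make every $\sigma_k(x_0)$ nonzero.

Put $\Delta(c)=a_N(e(c))-\kappa^{-1}(u^e(c))$. The point $e(c)$ is an equilibrium of $F_N$ exactly when $\Delta(c)=0$. Since $x_0\in\Omega_N$, $\Delta(\bar c)\ne0$. Fix a nearby $c_1\ne\bar c$ at which $\Delta$ has the same sign.

Use a single cell, the ball of radius $\delta$ about $z_c=x_0$, with $\chi(x_0)=1$. Choose $\xi_0\perp g(x_0)$ with $\xi_0\cdot\hat g(x_0)=1$, and put $\xi=\xi_0+\Lambda\delta g(x_0)$. Each $F_k(x_0)$ is a nonzero multiple of $g(x_0)$, so (5) holds for a large fixed $\Lambda$. Take $P(0)=-2\Delta(\bar c)$. By (8), the perturbed function $\Delta'$ satisfies
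$$\Delta'(\bar c)=-\Delta(\bar c)+O(\delta),\qquad \Delta'(c_1)=\Delta(c_1)+O(\delta).$$
For small $\delta$ it changes sign, and so it has a zero between $\bar c$ and $c_1$. By Lemma A.1, the sign change persists for all nearby data.

A nonzero equilibrium of $F_N$ does not belong to $\Omega_N$. Hence the data with $B\subset\bigcap_k\Omega_k$ form a nowhere dense set. Taking balls of radius $1/j$ gives the last assertion. ∎

**Remark 4.** The failure comes from the direction of $\hat g$. Let $\gamma=0$ and $\hat g=\beta g$ with $\beta\ge1/2$, and put $q=g^T\nabla V_k$. Equation (2) and the concavity of $\tanh$ on $[0,\infty)$ give
$$\nabla V_k\cdot f+Q\le-\int_0^q\kappa(a)\,da\le-q\,\kappa(q/2)\le-q\,\kappa(\beta q).$$
Thus $\nabla V_k\cdot F_{k+1}\le-Q$, and no improved policy has a nonzero equilibrium. This is the classical gain margin argument (Glad, 1984).

## 6. Replay-based critic update law and its convergence proof

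The construction above relies on differentiating each new critic without regularization. This section gives an update that uses the same information as (1), namely exact closed-loop trajectories and an estimate of $g$, together with two bounds. Assumption 2 is not needed.

**Assumption 4.** In Problem T, $\gamma=0$, and $f,g,Q$ are bounded and globally Lipschitz on $[0,T]\times\mathbb R^n$. A bound $\bar\ell$ on $\ell$ is known. A constant $L$ is known such that the cost of every fixed input signal, from any initial time in $[0,T]$, is $L$-Lipschitz in the initial state.

Such an $L$ exists by Gronwall's inequality. Let $(\rho_k)$ take each value $1,1/2,1/3,\dots$ infinitely often, and start from $\hat V_0=\bar\ell\,(T-t)$. Let $p_k(t,x)$ be the average of $\nabla_x\hat V_k(t,\cdot)$ over the ball of radius $\rho_k$ about $x$. Apply the policy $\kappa(\hat g_k^Tp_k)$, where the smooth estimate $\hat g_k$ may change with $k$. With $x_k(\cdot\,;t,y)$ denoting its trajectories, set
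$$\hat V_{k+1}(t,x)=\min_{y\in\mathbb R^n,\ t\le s\le T}\Big\{L|x-y|+\int_t^s\ell\,ds'+\hat V_k\big(s,x_k(s;t,y)\big)\Big\}. \tag{12}$$
The minimization over $y$ is the Lipschitz envelope of McShane (1934).

**Theorem 6.1.** *Let Assumptions 1 and 4 hold, and let $\limsup_k\sup_{t,x}\|\hat g_k-g\|\le\varepsilon$. From each $(t,x)$, the minimizers in (12) define an input, assembled from recorded pieces, whose true cost is at most $\hat V_k(t,x)$. The critics decrease to a limit $\hat V$ with*
$$V^*\le\hat V\le V^*+(T-t)\,\frac{L^2\varepsilon^2}{4\min_iR_i},$$
*where $V^*$ is the optimal cost, which need not be differentiable.*

*Proof.* For $k=0$, the zero input has cost at most $\hat V_0$. For $k+1$, replay the input of the minimizing arc and continue with the input belonging to $\hat V_k$ at its endpoint. Starting from $x$ instead of $y$ adds at most $L|x-y|$ to the cost. This proves the first assertion and $\hat V_k\ge V^*$. The choice $(y,s)=(x,t)$ gives $\hat V_{k+1}\le\hat V_k$. In particular, $\hat V_k(T,\cdot)=0$.

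Each $\hat V_k$ is $L$-Lipschitz in $x$. It is also Lipschitz in $t$ with constant $C_1=\bar\ell+L\sup|f+gu|$, by induction. To see this, let $t<t'$. Extending a minimizing arc backward from $t'$ gives
$$\hat V_{k+1}(t,x)\le\hat V_{k+1}(t',x)+C_1(t'-t).$$
For the reverse inequality, take a minimizer $(y,s)$ at time $t$. If $s\ge t'$, delete the initial piece of its arc. If $s<t'$, use $\hat V_{k+1}(t',x)\le\hat V_k(t',x)$ and the Lipschitz bounds for $\hat V_k$. Hence $\hat V_k\to\hat V$ locally uniformly, and $\hat V$ is Lipschitz.

Let $(t,x)$, with $0<t<T$, be a point where $\hat V$ is differentiable. Put $p=\nabla_x\hat V$ and $q=g^Tp$. By the divergence theorem, $p_k$ is a surface integral of $\hat V_k$. Along the indices with $\rho_k=\rho$, it therefore converges locally uniformly to the corresponding average for $\hat V$. That average is continuous, and at $(t,x)$ it tends to $p$ as $\rho\to0$. Also $|p_k|\le L$.

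Take $(y,s)=(x,t+\tau)$ in (12), divide by $\tau$, and let successively $k\to\infty$, $\tau\to0$ and $\rho\to0$. This gives
$$0\le\partial_t\hat V+Q+p\cdot f+\max_{|a-q|\le L\varepsilon}\{q\cdot\kappa(a)+U(\kappa(a))\}.$$
The function $h(a)=\min_u\{a\cdot u+U(u)\}$ has gradient $\kappa$, whose Lipschitz constant is $1/(2\min R_i)$. Therefore
$$q\cdot\kappa(a)+U(\kappa(a))=h(a)+\kappa(a)\cdot(q-a)\le h(q)+\frac{|q-a|^2}{4\min R_i}.$$
So, almost everywhere and for all $u\in\mathcal U$,
$$\partial_t\hat V+\nabla_x\hat V\cdot(f+gu)+Q+U(u)\ge-\frac{L^2\varepsilon^2}{4\min R_i}.$$
This inequality is affine in $\hat V$. It thus holds everywhere in the interior for mollifications of $\hat V$, up to an error that tends to zero uniformly in $u$. Integrating along an arbitrary trajectory and passing to the limit gives the upper bound. ∎

**Remark 5.** If the identifier converges uniformly to $g$, then $\hat V=V^*$. Like (1), the update (12) is idealized, since it uses trajectories from all initial states.

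## 7. Results for the spring damper system

The example of Modares and Lewis (2014) and Mishra and Ghosh (2020) is
$$\dot x_1=x_2,\qquad \dot x_2=-3x_1^3-\tfrac12x_2+u,\qquad|u|\le2 .$$
Consider Problem S, Case (b), with $Q=|x|^2$, $R=1$, $\gamma=0$ and $a_{-1}=x_1/4$. Here the failure can be made to affect a fixed region of initial states.

**Theorem 7.1.** *Let $D$ be a compact subset of $\{x_1>0,\ x_2>0,\ x_1^2+V_{-1}(x)<1/4\}$. If $\hat g=g$, every iterate is globally stabilizing, and from $D$ it keeps $|x_1|<1/2$ at a cost below $1/4$. For every $M>0$, however, every neighbourhood of $g$ contains an estimate for which some iterate drives all of $D$ to $x_1=0.8$ at a cost above $M$.*

*Proof.* **Case (i): $\hat g=g$.** The initial policy is globally stabilizing by the mechanical energy and LaSalle's principle, and its linearization is Hurwitz. The proper function $\frac12x_2^2+\frac34x_1^4+\frac14x_1x_2+\frac1{16}x_1^2$ has derivative
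$$-\tfrac14x_2^2-\tfrac34x_1^4+u\,(x_2+\tfrac14x_1),$$
so all trajectories with $|u|\le2$ are bounded.

By (2), $\nabla V_k\cdot F_{k+1}\le-Q-U(u_{k+1})$. By induction, every iterate is globally asymptotically and locally exponentially stabilizing, and $V_{k+1}\le V_k$. Since $\frac{d}{dt}x_1^2\le Q$, trajectories from $D$ keep $|x_1|<1/2$.

Two further facts about this run are needed on the segment $0<x_1\le1$, $x_2=0$.

First, $\dot x_2<0$ there under every iterate. Indeed, $\dot x_2$ has no zero on the segment, and it is negative near the origin because $\det DF_k(0)>0$.

Second, $\sigma_k\neq0$ there. Put
$$\mathcal H(a)=\min_u\{x_1^2+U(u)+a(u-3x_1^3)\}.$$
By (2), $\sigma_k=0$ implies $\mathcal H(a_k)=0$, while $\sigma_k\ne0$ implies $\mathcal H(a_{k+1})<0$. Since $U(u)\ge u^2$, one has $\mathcal H(x_1/4)\ge x_1^2(1-\frac34x_1^2-\frac1{64})>0$. Induction gives the fact.

**Case (ii): $\hat g$ near $g$.** Fix $N>3r$ as in Theorem 5.1, and let $d=\min_Dx_1$. Under $u_N$, all trajectories from $D$ enter $\{x_2<0\}$ within a bounded time, with $x_1<1/2$. Replace $g$ by $\hat g=(\varepsilon,1)^T$ with $\varepsilon>0$ small. By Lemma A.1, this property persists, as do the two facts above for $k\le N$ and $d/2\le x_1\le1$.

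Use the single cell $(d/2,1)\times(\delta,4\delta)$ with $\xi=(1,0)$. Then $G^T\xi=0$, $\xi\cdot F_k=x_2$ and $\hat G^T\xi=\varepsilon$, so (5) holds. Also $c_0\ne0$ by (2). Let $\chi=1$ on the strip $[d,0.8]\times[2\delta,3\delta]$. Let $P$ equal a large negative constant on $19/20$ of its period, so that (8) gives $u_N'\ge1.9$ at the corresponding points of the strip.

For small $\delta$, $\dot x_2\ge1/4$ at these points, and $\dot x_2\ge-4$ on the rest of the strip. Along a trajectory in the strip, $d(x_2^2/2)/dx_1=\dot x_2$. The integral of $\dot x_2$ over a full period $2\pi\delta^3$ of $x_1$ is positive, so $x_2^2/2$ can fall by at most $8\pi\delta^3$. Crossing the strip downward would require a fall of $5\delta^2/2$, which is impossible for small $\delta$.

On $\{x_2\ge4\delta\}$, the closed-loop field changes only by $O(\delta)$. So every trajectory from $D$ reaches the line $x_2=4\delta$ with $d\le x_1<1/2$, and $\dot x_2<0$ on that line for $d\le x_1\le0.8$. From then on $2\delta\le x_2\le4\delta$ until $x_1=0.8$. The cost of this passage is at least $\frac14\cdot\frac{0.3}{4\delta}$, which exceeds $M$ for small $\delta$. ∎

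## 8. CONCLUSIONS

The long-run behaviour of identifier-aided IRL with exact policy evaluation and actuator constraints has been studied. On a finite horizon, if $\operatorname{rank}[g\ \hat g]=2m$, a generic run approaches every constrained feedback, however small the identification error. With at least two inputs, it also approaches every attainable cost from almost every initial state. In single-input set point tracking, a generic estimate leaves no common ball of stability. A replay-based critic recovers monotone convergence, with a quadratic loss, for undiscounted finite-horizon problems with bounded Lipschitz data. Part (ii) of Theorem 4.1 is not established here for $m=1$. The range $m<n<2m$ and a version of the results that holds with probability one also remain open.

## Appendix A. Lemma

For a quadratic input penalty, the smoothness assertion below is Theorem 2.4 of Ehring et al. (2025).

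**Lemma A.1.** *Each $V_k$ is smooth on $\Omega_k$. If $K\subset\Omega_k$ is compact, then $K\subset\Omega_k$ for all nearby data, and $V_k$ and all its derivatives on $K$ depend continuously on the datum. Along a finite-dimensional linear family of seeds, $V_k$ is jointly smooth in the state and the parameters. In Problem S, if $\Omega_k\neq\emptyset$, then $V_k$ has a nondegenerate minimum at $0$.*

*Proof.* By induction on $k$, it suffices to study the dependence of $V_k$ on $a_k$. In Problem T this is the usual dependence of solutions of differential equations on their data over a bounded time interval.

In Problem S, choose an inner product and a ball $B_0$ about the origin on which the symmetric part of $DF_k$ is at most $-2\lambda<0$. For nearby policies it is at most $-\lambda$. Then $B_0$ is invariant, and on it the flow and its first derivative are $O(e^{-\lambda s})$. Each higher derivative solves the variational equation, forced by products of at least two lower derivatives. It is therefore also $O(e^{-\lambda s})$, locally uniformly in the policy.

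All trajectories from $K$ enter the interior of $B_0$ by a common time, and this persists for nearby policies. Since the utility vanishes at the origin, the integrand of the cost and all its derivatives decay exponentially. Dominated convergence gives smoothness and continuity. Seeds change the policies only away from the origin, so the dependence on their parameters involves a bounded time interval and is smooth.

Finally, $V_k(0)=0$, and integrating $Q$ over one unit of time gives $V_k(x)\ge c|x|^2$ near $0$ for some $c>0$. In particular $\nabla V_k(0)=0$, so the next policy again vanishes at the origin. ∎
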